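# The boundary loss in the neural network approach to the Keller-Segel model: failure of the mean-square penalty and a sharp Sobolev exponent in one dimension

Claude

*Autonomous unpublished manuscript*

**Abstract:** We ask whether a neural network with small loss must be close to the solution of the parabolic Keller-Segel system with Dirichlet data and nonzero chemotactic sensitivity. The integrals in the loss are exact and the size of the network is unrestricted. For the usual mean-square loss the answer is no, in every dimension. Any strong solution with the correct initial data and the correct boundary values for the chemical is a limit of networks with vanishing loss, whatever the boundary values of its cell density. On an interval, for nonnegative data that admit a strong solution, we find exactly how much stronger the penalty must be. If the boundary errors are measured in $H^s(0,T)$, then small loss implies small $L^2$ error if and only if $s\ge(\sqrt5-1)/4$. For almost every finite set of observation points, the mean-square inverse problem has infimum zero for a whole interval of sensitivities. In one dimension, the stronger penalty gives a local Lipschitz estimate for the sensitivity from one nondegenerate observation.

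**Keywords:** Patlak-Keller-Segel equation; artificial neural networks; boundary penalty; error bound; inverse problem

## 1. Introduction

Many cells secrete a chemical and move up its gradient. The strength of this response, the chemotactic sensitivity, governs whether a population spreads out or gathers, and it usually has to be inferred from observations of the cells. The standard description goes back to Patlak [1] and to Keller and Segel [2]. With cell density $u$, chemical concentration $v$ and sensitivity $\chi$, it reads

$$
\begin{aligned}
&u_t=D_u\Delta u-\chi\nabla\cdot(u\nabla v),\qquad v_t=D_v\Delta v+\alpha u-\beta v &&\text{in } Q=(0,T)\times\Omega,\\
&(u,v)=(g_u,g_v) &&\text{on } \Sigma=(0,T)\times\partial\Omega,\\
&(u,v)=(u_0,v_0) &&\text{at } t=0 .
\end{aligned}\tag{1}
$$

In the neural network approach [3], one minimizes the mean squares of the residuals of all the conditions in (1). An unknown $\chi$ is trained together with the weights. Hwang, Lee and Hwang [4] applied this method to (1) on an interval and gave an energy argument for bounding the error by the loss. They added the time derivative of the boundary error to the loss, and concluded that matching function values alone is not enough. Their argument assumes a uniform bound on the network, and the need for the derivative term is not proved. The questions left open are whether the usual loss really fails, and how much of a derivative is needed.

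For the linear equations treated in [5], a mean-square boundary penalty only weakens the norm in which the error is controlled. For nonlinear equations, the bounds in [6, 7] have constants that depend on the network. Known failures of the method come from finitely many collocation points [8], from high dimension in Hamilton-Jacobi-Bellman equations [9], or from the velocity variable in the BGK model [10]. For the Keller-Segel model, the conditional residual estimates of [11, 12] concern the parabolic-elliptic system and do not address boundary penalties. Identifiability of the sensitivity from observations on the whole space-time domain is studied in [13, 14].

We prove that the mean-square loss does not enforce the boundary condition for $u$ at all, in any dimension (Theorem 2). On an interval, an $H^s(0,T)$ boundary penalty with

$$s\ge s_*=\frac{\sqrt5-1}{4}=0.309\ldots$$

bounds the distance to a strong solution whenever the loss is small, with no assumption on the network (Theorem 3). For nonnegative data, no smaller exponent works (Theorem 4). Corollary 5 gives the consequences for estimating $\chi$ near its true value.

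The mechanism is that a rapid oscillation of $v$ on the boundary sends a damped travelling wave into the domain, and this wave pumps cells inward. Transport of diffusing particles by a wave is known as stochastic Stokes drift [15, 16]. We stack such waves at separated scales, as in reiterated homogenization [17].

## 2. Materials and methods

### 2.1. Approximation solution

Throughout, $D_u,D_v>0$, $\alpha,\beta\ge0$ and $\chi\ne0$. The data are continuous, and $\Omega\subset\mathbb R^d$ is a bounded connected smooth domain. When $d=1$ we take $\Omega=(0,1)$. We write $a\lesssim b$ for $a\le Cb$, and $\|\cdot\|_p$ for the $L^p$ norm over $Q$ or, at a fixed time, over $\Omega$. Auxiliary letters are local to each proof.

Let $W^{2,1}_p$ be the space of functions with $\phi,\phi_t,\nabla\phi,\nabla^2\phi\in L^p(Q)$, and let $\mathcal W=W^{2,1}_{d+3}$. A *strong solution* is a solution of (1) in $\mathcal W^2$.

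A *network* is a finite sum $\sum_j a_j\tanh(w_j\cdot(t,x)+b_j)$. Networks are dense in $C^2(\overline Q)$ [18, Theorem 4.1], and hence in $\mathcal W$. We use only their smoothness and this density.

Besides the usual $W^{2,1}_p$ and interior estimates for linear parabolic equations, we use the following facts from [19, Chapters II–IV].

- The map $\phi\mapsto(\phi,\nabla\phi)$ is compact from $\mathcal W$ into the continuous functions on $\overline Q$.
- For $d=1$, the $W^{2,1}_2$ norm of $\phi$ controls $\phi_x$ in $L^6(Q)\cap L^\infty(0,T;L^2)$ and the boundary values of $\phi$ in $H^{3/4}(0,T)$.
- For $d=1$, let $w_t-D_uw_{xx}+(bw)_x=f+F_x$ with $b$ bounded in $L^6$. Then $|w|\lesssim\|f\|_2+\|F\|_6+\sup|w|$, with the supremum taken over the parabolic boundary. On compact subsets of $Q$, the last term can be replaced by $\|w\|_2$.

**Lemma 1.** *(a) Strong solutions are unique. If one exists, then one exists for all nearby $\chi$ and all boundary data perturbed by the trace of a small element of $\mathcal W^2$ that vanishes at $t=0$. It depends smoothly on $\chi$ and on the perturbation.*

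*(b) Let $d=1$, fix $\chi$, and let the data be traces of a bounded subset of $\mathcal W^2$. Then a bound on $\|u\|_{L^2(Q)}$ for a strong solution implies a bound on $(u,v)$ in $\mathcal W^2$.*

*Proof.* (a) Consider the linearized operator
$$(w,z)\mapsto\big(w_t-D_u\Delta w+\chi\nabla\cdot(w\nabla v+u\nabla z),\ z_t-D_v\Delta z-\alpha w+\beta z\big)$$
on pairs in $\mathcal W^2$ with zero initial and boundary values. Its principal part is triangular and is an isomorphism onto $L^{d+3}(Q)^2$. The remaining terms are compact. An element of its kernel satisfies
$$\tfrac{d}{dt}\|w\|_2^2\lesssim\|w\|_2^2+\|\nabla z\|_2^2,\qquad \tfrac{d}{dt}\|z\|_2^2+2D_v\|\nabla z\|_2^2\lesssim\|w\|_2^2+\|z\|_2^2 .$$
Adding a large multiple of the second inequality to the first shows that the kernel is zero. Hence the implicit function theorem applies. The same inequalities give uniqueness.

(b) First $v$ is bounded in $W^{2,1}_2$, so $v_x$ is bounded in $L^6$ and $u$ in $L^\infty$. Then $v$ is bounded in $W^{2,1}_4$. Finally, $u_t-D_uu_{xx}+\chi v_xu_x=-\chi uv_{xx}$ bounds $u$ in $W^{2,1}_4$. □

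### 2.2. Loss functions

The residuals are
$$R_1(u,v)=u_t-D_u\Delta u+\chi\nabla\cdot(u\nabla v),\qquad R_2(u,v)=v_t-D_v\Delta v-\alpha u+\beta v .$$
For $s\ge0$ we define
$$
\begin{aligned}
\mathrm{Loss}_s(u,v)={}&\|R_1\|_{L^2(Q)}^2+\|R_2\|_{L^2(Q)}^2+\|u(0)-u_0\|_{L^2(\Omega)}^2+\|v(0)-v_0\|_{L^2(\Omega)}^2\\
&+\|u-g_u\|^2_{H^s(0,T;L^2(\partial\Omega))}+\|v-g_v\|^2_{H^s(0,T;L^2(\partial\Omega))} .
\end{aligned}
$$
The usual loss is $\mathrm{Loss}_0$. The boundary term in [4] corresponds to $s=1$.

The constructions below use the constants
$$r=(2D_v)^{-1/2},\qquad \rho=(1+i)r .$$
Since $D_v\rho^2=i$, the damped wave $e^{i\tau-\rho y}$ solves $\phi_\tau=D_v\phi_{yy}$.

### 2.3. Failure of the mean-square loss

**Theorem 2.** *Let $d\ge1$ and let $U,V\in\mathcal W$ be arbitrary. There are networks $u_n,v_n$ such that*

1. *$(u_n,v_n)\to(U,V)$ in $L^2(Q)$, uniformly on compact subsets of $Q$, and uniformly at $t=0$;*
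2. *$R_i(u_n,v_n)\to R_i(U,V)$ in $L^2(Q)$ for $i=1,2$;*
3. *$u_n\to g_u$ and $v_n\to V$ in $L^p(\Sigma)$ for every $p<\infty$.*

*In particular,*
$$\mathrm{Loss}_0(u_n,v_n)\to\mathrm{Loss}_0(U,V)-\|U-g_u\|^2_{L^2(\Sigma)} .$$

*Proof.* By density and a diagonal argument, we may assume that $U,V,g_u$ are smooth, and it suffices to find smooth pairs $(u_n,v_n)$.

Put $f=R_1(U,V)$. Call a pair of smooth functions $\tilde V$ on $\overline Q$ and $h$ on $\overline\Sigma$ *admissible* if $\tilde V=V$ and $h=U$ for $t$ near $0$. Let $S(\tilde V,h)$ be the solution of the linear problem
$$R_1(u,\tilde V)=f,\qquad u(0)=U(0),\qquad u=h\ \text{on }\Sigma .$$
It equals $U$ for small $t$, and is therefore smooth.

**Step 1: a periodic layer.** Let $\omega(\tau,y)=\operatorname{Re}e^{i\tau-\rho y}$. For small $A$ we construct a solution, $2\pi$-periodic in $\tau$, of
$$W_\tau=(D_uW_y-A\omega W)_y\quad(y>0),\qquad W(\tau,0)=1. \tag{2}$$

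Fix $0<c<\min\{r,(2D_u)^{-1/2}\}$. Let $Y$ be the space of periodic $F$ with $e^{cy}F\in H^2_\tau(L^2_y)$. Let $X$ be the space of sums $K+\Phi$ with $K\in\mathbb R$ and $e^{cy}\Phi\in H^2_\tau(H^2_y)$.

The operator $\partial_\tau-D_u\partial_y^2$, with zero value at $y=0$, has a bounded solution operator $\mathcal G:Y\to X$. For the mean in $\tau$, integrate twice from infinity and add a constant. For a Fourier mode $k\neq0$, the Green function is bounded by $C|k|^{-1/2}\exp(-\sqrt{|k|/(2D_u)}\,|y-y'|)$. It therefore gains a factor $|k|^{-1}$ in the weighted $L^2$ norm, and the equation then bounds the second derivative.

Set $W_0=1$ and $W_{n+1}=-\mathcal G(\omega W_n)_y$. For small $A$, the series $W=\sum A^nW_n$ converges in $X$ and solves (2). Let $K(A)=\sum K_nA^n$ be its limit as $y\to\infty$. By Sobolev embedding and (2),
$$W-K,\quad \partial_A(W-K),\quad W_\tau,\quad W_y,\quad W_{yy}\quad\text{are }O(e^{-cy}).$$

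Write $\langle\cdot\rangle$ for the mean in $\tau$. Then $D_u\langle W_{n+1}\rangle_y=\langle\omega W_n\rangle$, so $K_1=0$. Moreover $W_1=\operatorname{Re}(e^{i\tau}\phi(y))$, where $i\phi-D_u\phi''=\rho e^{-\rho y}$ and $\phi(0)=0$. With $I(\mu)=\int_0^\infty\phi e^{-\mu y}dy$, we obtain
$$K_2=\frac{\operatorname{Re}I(\bar\rho)}{2D_u},\qquad (i-D_u\mu^2)I(\mu)+D_u\phi'(0)=\frac{\rho}{\rho+\mu}.$$
The choice $\mu=(1+i)(2D_u)^{-1/2}$ shows that $\phi'(0)$ is real. Taking $\mu=\bar\rho$ and imaginary parts gives $(1+D_u/D_v)\operatorname{Re}I(\bar\rho)=1/2$. Thus
$$K(A)=1+\frac{D_v}{4D_u(D_u+D_v)}A^2+O(A^3).$$
Fix $A_0>0$ such that $1/2\le W\le2$ and $K(A)>1$ for $0<A\le A_0$.

**Step 2: adding one layer.** Let $(\tilde V,h)$ be admissible. Let $A:[0,T]\to[0,A_0]$ be smooth and vanish near $0$. Choose a smooth $\delta$, positive in $\Omega$ and equal to the distance to $\partial\Omega$ near the boundary. By integrating along normals, choose a smooth $\varphi$ with $\varphi=1$ on $\partial\Omega$ and $2\nabla\delta\cdot\nabla\varphi+\varphi\Delta\delta=0$ near $\partial\Omega$. Define
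$$z_\ell=-\chi^{-1}A(t)\varphi(x)\operatorname{Re}\big(\rho^{-1}e^{i\tau-\rho y}\big),\qquad \tau=t/\ell^2,\quad y=\delta(x)/\ell .$$

Away from the boundary, powers of $1/\ell$ can be absorbed by decreasing $c$. Near the boundary, the terms of order $\ell^{-2}$ and $\ell^{-1}$ in $(\partial_t-D_v\Delta)z_\ell$ cancel, so this function is $O(e^{-cy})$. Hence, as $\ell\to0$,
$$|z_\ell|\le CA(t),\qquad \|z_\ell\|_2+\|(\partial_t-D_v\Delta)z_\ell\|_2\to0, \tag{3}$$
and $z_\ell\to0$ smoothly on compact subsets of $[0,T]\times\Omega$. We claim that
$$u_\ell:=S\big(\tilde V+z_\ell,\ h/K(A)\big)\longrightarrow \bar u:=S(\tilde V,h)\quad\text{in }L^2(Q). \tag{4}$$

The drift is $\chi\nabla(\tilde V+z_\ell)=\ell^{-1}A\omega\nabla\delta+B$, where $B=\chi\nabla\tilde V+O(e^{-cy})$. Put
$$M=\frac{W(A(t);\tau,y)}{K(A(t))},\qquad J=D_u\nabla M-\ell^{-1}A\omega M\nabla\delta,\qquad E=M_t-\nabla\cdot J .$$
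Then $M\ge 1/4$ and $M=1+O(e^{-cy})$. By (2), both $J$ and $E$ are $O(\ell^{-1}e^{-cy})$.

Write $u_\ell=M(\bar u+w)$. Then $w$ vanishes on $\Sigma$ and at $t=0$, and
$$Mw_t-J\cdot\nabla w+Ew-\nabla\cdot(D_uM\nabla w-MwB)=F+\nabla\cdot G,$$
where
$$
\begin{aligned}
F&=(1-M)\bar u_t+J\cdot\nabla\bar u-E\bar u=O(\ell^{-1}e^{-cy}),\\
G&=D_u(M-1)\nabla\bar u-\bar u(MB-\chi\nabla\tilde V)=O(e^{-cy}).
\end{aligned}
$$
Multiplying by $w$ and integrating gives
$$\frac12\frac d{dt}\int Mw^2+D_u\int M|\nabla w|^2+\frac12\int Ew^2=\int MwB\cdot\nabla w+\int Fw-\int G\cdot\nabla w .$$
We have $|E|\lesssim\ell\delta^{-2}$ and $\|\delta F\|_2+\|G\|_2\lesssim\ell^{1/2}$. Hardy's inequality $\|w/\delta\|_2\lesssim\|\nabla w\|_2$ and Gronwall's inequality yield $\sup_t\|w\|_2^2\lesssim\ell$ for small $\ell$. This proves (4).

**Step 3: stacking layers on a small set of times.** Let $0<\theta<1/3$. Choose a smooth $1$-periodic $\eta$ with mean $1$ and $0\le\eta\le2/\theta$, supported in $[\theta,2\theta]$ modulo $1$. Fix a cutoff $\eta_0$ that equals $1$ near $0$ and vanishes on $[1,\infty)$. Set
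$$h=g_u+\big(\eta(mt)+\eta_0(mt)\big)(U-g_u).$$
Then $(V,h)$ is admissible, and $h\rightharpoonup U$ in $L^2(\Sigma)$ as $m\to\infty$.

For $\phi\in L^2(Q)$, let $\psi$ solve $-\psi_t-D_u\Delta\psi-\chi\nabla V\cdot\nabla\psi=\phi$ with zero boundary and terminal values. Then
$$\int_Q(S(V,h)-U)\phi=-D_u\int_\Sigma(h-U)\partial_n\psi .$$
The map $\phi\mapsto\partial_n\psi$ is compact into $L^2(\Sigma)$, because $W_2^{2,1}$ embeds compactly in $L^2(0,T;H^{7/4})$. Hence $S(V,h)\to U$ in $L^2(Q)$. Fix $m\ge1/\theta$ such that the distance is less than $\theta$.

Now take $A(t)=A_0\tilde\eta(mt)$. Here $0\le\tilde\eta\le1$ is smooth and $1$-periodic, equals $1$ on $[\theta,2\theta]$, and is supported in $(0,3\theta)$ modulo $1$. Let $k$ be the least integer with $K(A_0)^k\ge1/\theta$, so that $k\lesssim\log(1/\theta)$.

Apply Step 2 successively $k$ times, choosing each $\ell_j$ small after the previous ones are fixed. We obtain
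$$v=V+z_{\ell_1}+\dots+z_{\ell_k},\qquad u=S\big(v,\ h/K(A)^k\big).$$
By (3) and (4), we can arrange that
$$\|u-U\|_2+\|v-V\|_2+\|(\partial_t-D_v\Delta)(v-V)\|_2\le2\theta ,$$
and that $v-V$ has $C^3$ norm at most $\theta$ on $\{\delta\ge\theta\}$. Also $R_1(u,v)=f$, and $(u,v)=(U,V)$ at $t=0$. Letting $\theta\to0$ gives assertions 1 and 2. The local uniform convergence of $u$ follows from interior estimates for its linear equation.

Finally, $u=g_u$ and $v=V$ on $\Sigma$ outside a set of times of measure $O(\theta)$. On that set $|v-V|\lesssim\log(1/\theta)$. Also $|u|\lesssim1$ on $\Sigma$, since $K(A)^k\ge1/\theta$ wherever $\eta(mt)\ne0$. Both errors in assertion 3 are therefore $O(\theta^{1/p}\log(1/\theta))$. □

### 2.4. Error bound with loss

The number $s_*=(\sqrt5-1)/4$ is the positive root of $2s(1+2s)=1$. It satisfies $1/4<s_*<1/3$.

**Theorem 3.** *Let $d=1$ and $s\ge s_*$, and let $(u^*,v^*)$ be a strong solution of (1). There are $\varepsilon_0,C>0$ such that every $(u,v)\in\mathcal W^2$ with $\mathrm{Loss}_s(u,v)\le\varepsilon_0^2$ satisfies*
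$$\sup_t\|u-u^*\|_{L^1(\Omega)}+\|u-u^*\|_{L^2(Q)}+\|v-v^*\|_{L^2(0,T;H^1)}\le C\,\mathrm{Loss}_s(u,v)^{1/2}.$$
*The constants depend only on $s,T,D_u,D_v,\alpha,\beta$ and an upper bound for $|\chi|+\|u^*\|_\infty+\|v_x^*\|_\infty$.*

*Proof.* It suffices to take $s=s_*$. Let $\varepsilon^2=\mathrm{Loss}_s(u,v)<1$. Put $w=u-u^*$, $z=v-v^*$, $b=\chi v_x$ and $m(t)=\|w(t)\|_1$. Then
$$w_t-D_uw_{xx}+(bw+\chi u^*z_x)_x=R_1,\qquad z_t-D_vz_{xx}+\beta z=\alpha w+R_2. \tag{5}$$
Let $h$ and $k$ be the boundary values of $w$ and $z$, extended by zero to $t\in\mathbb R$. Since $s<1/2$, their $H^s(\mathbb R)$ norms are $O(\varepsilon)$.

**Step 1: the chemical.** Split $z=Z+z^0+\zeta$ into the contributions of the boundary values, the initial value and the source. The heat kernel estimates give
$$
\|z^0_x(t)\|_\infty\lesssim\varepsilon t^{-3/4},\qquad \|z^0_x\|_{L^2(Q)}\lesssim\varepsilon,\qquad \|\zeta_x(t)\|_2\lesssim\varepsilon+\int_0^t\frac{m(t')\,dt'}{(t-t')^{3/4}} . \tag{6}
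$$

The Fourier transform of $Z$ in time is
$$\hat Z(\tau,x)=\frac{\hat k(\tau,0)\sinh(\mu(1-x))+\hat k(\tau,1)\sinh(\mu x)}{\sinh\mu},\qquad \mu^2=\frac{\beta+i\tau}{D_v}.$$
Hence $\|\partial_x^n\hat Z(\tau)\|_2\lesssim(1+|\tau|)^{n/2-1/4}|\hat k(\tau)|$ for $n=1,2$.

Let $Z_j$ and $k_j$ be the parts of $Z$ and $k$ with $2^{j-1}<|\tau|\le2^j$, or with $|\tau|\le1$ when $j=0$. Put $c_j=2^{js}\|k_j\|_{L^2}$, so that $\sum c_j^2\lesssim\varepsilon^2$. Plancherel's theorem and the inequality $\|\phi\|_\infty^2\lesssim\|\phi\|_2\|\phi\|_{H^1}$ give
$$\|\partial_xZ_j\|_{L^2_tL^2_x}\lesssim2^{j(1/4-s)}c_j,\qquad \|\partial_xZ_j\|_{L^2_tL^\infty_x}\lesssim2^{j(1/2-s)}c_j. \tag{7}$$

Write $Q_t=(0,t)\times\Omega$. Since $s>1/4$, estimates (6) and (7) imply
$$\|z_x\|_{L^2(Q_t)}\lesssim\varepsilon+\|m\|_{L^2(0,t)}. \tag{8}$$
Now fix $\bar t$ such that $m\le1$ on $[0,\bar t]$. Then $\|b\|_{L^2(Q_{\bar t})}\lesssim1$, and $\|\zeta_x(t)\|_2\lesssim1$ for $t\le\bar t$.

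**Step 2: the boundary flux of the adjoint solution.** For $\phi\in C_c^\infty(\Omega)$ with $|\phi|\le1$, let $\psi$ solve
$$\psi_t+D_u\psi_{xx}+b\psi_x=0\ \text{ in }Q_{\bar t},\qquad \psi|_{\partial\Omega}=0,\qquad\psi(\bar t)=\phi .$$
The maximum principle gives $|\psi|\le1$. Multiplying by $\psi$ then gives $\|\psi_x\|_{L^2(Q_{\bar t})}\lesssim1+\|b\|_{L^2(Q_{\bar t})}\lesssim1$.

Choose $\bar\phi\in C_c^\infty(\Omega)$ with $|\phi|\le\bar\phi\le1$ and $\|\bar\phi_x\|_1\le2$, and let $\bar\psi$ be the corresponding solution. Then $|\psi|\le\bar\psi\le1$, so
$$|\psi_x(t,0)|\le p(t):=\bar\psi_x(t,0).$$
The function $\bar\psi_x$ solves a backward equation in divergence form whose flux $D_u\bar\psi_{xx}+b\bar\psi_x=-\bar\psi_t$ vanishes on the boundary. By $L^1$ contraction, $\|\bar\psi_x(t)\|_1\le2$.

Let $0<\sigma\le1$, $\kappa(x)=(1-x/\sqrt\sigma)_+$ and $G=e^{\bar\psi}\in[1,e]$. Since $G_t+D_uG_{xx}+bG_x=D_uG\bar\psi_x^2$, we have
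$$D_up=\frac d{dt}\int\kappa G-D_u\int\kappa_xG_x+\int\kappa G\,\big(b\bar\psi_x-D_u\bar\psi_x^2\big).$$
Here $\int\kappa G\lesssim\sigma^{1/2}$ and $|\int\kappa_xG_x|\lesssim\sigma^{-1/2}$.

Take any splitting $b=b_1+b_2$. Estimate the $b_1$ term by $\|\bar\psi_x\|_1\le2$, and the $b_2$ term by Young's inequality. For every interval $I\subset[0,\bar t]$ of length at most $\sigma$, we get
$$p(I):=\int_Ip\,dt\lesssim\sigma^{1/2}+\int_I\|b_1\|_\infty\,dt+\int_I\|b_2\|_2^2\,dt. \tag{9}$$
With $\sigma=1$ and $b_2=b$, this gives $\int_0^{\bar t}p\lesssim1$.

**Step 3: the flux is bounded in $H^{-s}$.** Let $\sigma=2^{-n}$ and $N=\lfloor n/(2s)\rfloor$, where $n\ge0$. Let $I$ run over the dyadic intervals of length $\sigma$, intersected with $[0,\bar t]$. Put $Z^{\rm lo}=\sum_{j\le N}Z_j$ and $Z^{\rm hi}=Z-Z^{\rm lo}$. Apply (9) with
$$b_1=\chi(v_x^*+z_x^0+Z_x^{\rm lo}),\qquad b_2=\chi(\zeta_x+Z_x^{\rm hi}).$$
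We obtain $p(I)\lesssim\sigma^{1/2}+a_I$, where
$$a_I=\int_It^{-3/4}dt+\sigma^{1/2}\|Z^{\rm lo}_x\|_{L^2(I;L^\infty)}+\|Z^{\rm hi}_x\|^2_{L^2(I\times\Omega)} .$$
Consequently $p(I)^2\lesssim\sigma^{1/2}p(I)+a_I^2$.

Set $\gamma_N=\sum_j2^{-|j-N|(s-1/4)}c_j$, so that $\sum_N\gamma_N^2\lesssim1$. Since $s-1/4\le1/2-s$, estimate (7) gives
$$
\sum_Ip(I)^2\lesssim\sigma^{1/2}+\sigma2^{N(1-2s)}\gamma_N^2+2^{N(1-4s)}\gamma_N^4\lesssim\sigma^{1/2}+\sigma^{2-1/(2s)}\gamma_N^2 .
$$
For $s=s_*$ we have $2-1/(2s)=1-2s$, and the map $n\mapsto N$ is injective. Extending $p$ by zero, we conclude that
$$
\iint\frac{p(t)p(t')}{|t-t'|^{1-2s}}\,dt\,dt'\lesssim1+\sum_{n}\sigma^{2s-1}\sum_Ip(I)^2\lesssim1+\sum_n\big(\sigma^{2s-1/2}+\gamma_N^2\big)\lesssim1 .
$$
The left side is a constant multiple of $\|p\|^2_{\dot H^{-s}(\mathbb R)}$. Taking absolute values does not increase the $\dot H^s$ norm, so
$$\int_0^{\bar t}|h(t,0)|\,|\psi_x(t,0)|\,dt\le\int|h(t,0)|\,p(t)\,dt\lesssim\varepsilon. \tag{10}$$
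The same argument applies at $x=1$.

**Step 4: the error.** By (5),
$$\int w(\bar t)\phi=\int w(0)\psi(0)+\int_{Q_{\bar t}}(\chi u^*z_x\psi_x+R_1\psi)-D_u\int_0^{\bar t}\big[h\psi_x\big]_{x=0}^{x=1}dt .$$
Use (8) and (10), and take the supremum over $\phi$. This gives $m(\bar t)\lesssim\varepsilon+\|m\|_{L^2(0,\bar t)}$.

By Gronwall's inequality, $m\le C_1\varepsilon$ for as long as $m\le1$. Since $m$ is continuous and $m(0)\le\varepsilon$, the bound holds on $[0,T]$ if $C_1\varepsilon<1$. Then (8) and the bound on $k$ give $\|z\|_{L^2(0,T;H^1)}\lesssim\varepsilon$.

Finally, let $-P_{xx}=w$ with $P=0$ on $\partial\Omega$. Then $|P|,|P_x|\le m\lesssim\varepsilon$. Testing (5) with $P$ gives
$$\frac12\frac d{dt}\|P_x\|_2^2+D_u\|w\|_2^2=\int(bw+\chi u^*z_x)P_x+\int R_1P-D_u\big[hP_x\big]_{x=0}^{x=1}.$$
Integration in time yields $\|w\|_{L^2(Q)}^2\lesssim\varepsilon^2+\varepsilon\|b\|_{L^2(Q)}\|w\|_{L^2(Q)}$. Hence $\|w\|_{L^2(Q)}\lesssim\varepsilon$. □

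### 2.5. Sharpness of the exponent

**Theorem 4.** *Let $d=1$ and $0\le s<s_*$. Let $(u^*,v^*)$ be a strong solution of (1) with $u_0,g_u\ge0$. There are $(u_n,v_n)\in\mathcal W^2$ with $u_n\ge0$ that satisfy both differential equations and both initial conditions exactly, such that*
$$\mathrm{Loss}_s(u_n,v_n)\to0,\qquad\|u_n-u^*\|_{L^2(Q)}\to\infty .$$
*These two limits also hold along a sequence of networks.*

*Proof.* We may assume $s>0$. The assertion about networks follows from the rest by density, since $\mathrm{Loss}_s$ is continuous on $\mathcal W^2$.

**Step 1: the boundary perturbations.** Since $4s(s+1/2)<1$, we can fix $0<\nu<1/3$ with $(4s+3\nu)(s+1/2)<1$. Fix $0<\eta<1$, and let $\ell\to0$. Choose $\sigma\in2\pi\ell^2\mathbb N$ with $\sigma/\ell^{4s+3\nu}\to1$, and put
$$\Lambda=\ell^{-1-\nu},\qquad H=\ell^\nu\sigma^{s-1/2}.$$
Then
$$\sigma\to0,\qquad \sigma/\ell^2\to\infty,\qquad \Lambda H\sigma=\sigma^{s+1/2}/\ell\to\infty. \tag{11}$$

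Let $h(t)=Hh_0(t/\sigma)$, where $0\le h_0\in C_c^\infty(1/2,1)$ equals $1$ on $[2/3,5/6]$. Then $\|h\|_{H^s}\lesssim\ell^\nu$.

Write $t'=t-\sigma+2\ell^2$. Define $q=q_1+q_2$ on $[0,T]$, and extend it by zero, where
$$q_1=\Lambda\sin(t/\ell^2)\,\mathbf 1_{[0,\sigma]},\qquad q_2=\eta\min\{t'\ell^{-10/3},\,t'^{-2/3}\}\,\mathbf 1_{\{t'>0\}} .$$
The first term will pump cells in, and the second will push them away from the boundary.

The primitive of $q_1$ is supported in $[0,\sigma]$ and bounded by $2\Lambda\ell^2$. Interpolation between $H^{-1}$ and $L^2$ gives
$$\|q_1\|_{H^{s-1/2}}\lesssim\Lambda\sigma^{1/2}\ell^{1-2s}\lesssim\ell^{\nu/2}.$$
Since $s<1/3$, Sobolev embedding gives $\|q_2\|_{H^{s-1/2}}\lesssim\|q_2\|_{L^{1/(1-s)}}\lesssim\eta$.

Let $Z$ be the bounded solution of $Z_t=D_vZ_{xx}$ on $x>0$ with $Z(0,\cdot)=0$ and $\chi Z_x(t,0)=q(t)$. Put $B=\chi Z_x$. Since $q$ is Lipschitz on $[0,T]$ and $q(0)=0$, we have $Z\in\mathcal W$. The Laplace transform of $Z$ at $1+i\tau$ is $-\hat q\,e^{-\mu x}/(\chi\mu)$, where $\mu=\sqrt{(1+i\tau)/D_v}$. Therefore
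$$\sup_{x\ge0}\|Z(\cdot,x)\|_{H^s(0,T)}+\sup_{t\le T,\ x\ge1/4}|B|\lesssim\eta+\ell^{\nu/2}. \tag{12}$$

For $\vartheta\in[0,1]$, consider (1) with $\vartheta h$ added to $g_u$ at $x=0$ and $\vartheta Z$ added to $g_v$ at both ends. Any strong solution of this problem has $u\ge0$, and its loss for the original data is $O(\eta^2+\ell^\nu)$. It suffices to show that, given $N$, for all small $\ell$ one of these solutions has $\|u\|_{L^2(Q)}>N$.

Suppose this fails along a sequence $\ell\to0$. By Lemma 1 and compactness, the set of $\vartheta$ that admit a strong solution is open and closed. It contains $0$. So there is a solution $(u,v)$ for $\vartheta=1$, with $\|u\|_{L^2(Q)}\le N$.

From now on, constants $C$ may depend on $\eta$ and $N$, but not on $\ell$. The function $v-v^*-Z$ has zero initial and boundary values. Its image under $\partial_t-D_v\partial_x^2+\beta$ is $\alpha(u-u^*)-\beta Z$, which is bounded in $L^2(Q)$. Thus
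$$b:=\chi v_x=B+b_0,\qquad\|b_0\|_{L^6(Q)}\le C. \tag{13}$$

**Step 2: the drift.** Write $B=B_1+B_2$, where $B_i$ solves the heat equation with Dirichlet value $q_i$. By the maximum principle, $|B_1|\le\Lambda$ and $B_2\ge0$. Put $\tau=t/\ell^2$ and $y=x/\ell$.

The Dirichlet heat kernel of the half-line, with source point $x'$, is at most $Cx'/t$. Apply this to the profile of the wave $\Lambda e^{-ry}\sin(\tau-ry)$ at times $0$ and $\sigma$. We get
$$
\begin{aligned}
|B_1-\Lambda e^{-ry}\sin(\tau-ry)|&\le C\Lambda\ell^2/t &&(0<t\le\sigma),\\
|B_1|&\le C\Lambda\ell^2/t'\le C\ell^{1/3-\nu}\,t'^{-2/3} &&(t\ge\sigma).
\end{aligned}\tag{14}
$$
For $t\ge\sigma$, the function $q_2$ is at least $\eta t'^{-2/3}$ on $[t-t'/2,t]$. Comparison with the solution for constant boundary data gives
$$B_2\ge c\,\eta\,t'^{-2/3}\qquad(t\ge\sigma,\ 0\le x\le\sqrt{t'}). \tag{15}$$

**Step 3: a moving test function.** We define $\lambda,\xi,L$ on $[\sigma/2,T]$, using a small constant $c_1>0$.

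For $t<\sigma$, let $\lambda=c_1\Lambda$ and $L=\pi\ell/(3r)$. Let $\xi$ be $2\pi$-periodic in $\tau$, with
$$\xi=\frac{\ell}{r}\Big(\tau-\frac{2\pi}3\Big)_+\qquad\text{for }\ \frac\pi2\le\tau<\frac{5\pi}2 .$$
Thus $\xi$ stays at $0$ for one twelfth of each period, follows a wave crest, and then drops back to $0$. For $x\in[\xi,\xi+L]$ we have $\sin(\tau-ry)\ge1/2$ and $ry\le13\pi/6$.

For $t\ge\sigma$, let $\lambda=c_1\eta t'^{-2/3}$, $L=\sqrt{t'}$ and $\xi=0$.

By (11), (14) and (15), for small $c_1$ and then small $\ell$,
$$B\ge4D_u\lambda\ \text{ on }[\xi,\xi+L],\qquad B\ge-C\lambda\ \text{ everywhere},\qquad 0\le\dot\xi\le D_u\lambda\ \text{ between jumps}.$$

Put $a=\lambda(x-\xi)_+$, $\psi=1-e^{-a}$ and $\mathcal A=\partial_t+D_u\partial_x^2+b\partial_x$. For $x>\xi$,
$$\mathcal A\psi=e^{-a}\Big[\frac{\dot\lambda}{\lambda}a-\lambda\dot\xi-D_u\lambda^2+\lambda(B+b_0)\Big].$$

On $[\xi,\xi+L]$, the bracket is at least $2D_u\lambda^2-|\dot\lambda|L-\lambda|b_0|$. The term $|\dot\lambda|L$ vanishes for $t<\sigma$ and is a multiple of $t'^{-7/6}$ afterwards, so it is at most $D_u\lambda^2+C$. Also $\lambda|b_0|\le D_u\lambda^2+Cb_0^2$.

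For $x>\xi+L$ we have $a\ge\lambda L$, which is a fixed positive multiple of $\ell^{-\nu}$ for $t<\sigma$ and of $t'^{-1/6}$ afterwards. Hence $e^{-a}(\lambda^2+|\dot\lambda/\lambda|a)\le C$ there.

In both regions, $\mathcal A\psi\ge-C(1+b_0^2)$. Let $0\le\kappa(x)\le1$ be a smooth cutoff that equals $1$ on $[0,1/4]$ and vanishes near $1$. On $x\ge1/4$, both $\psi_x$ and $B$ are bounded, the latter by (12). Therefore
$$\mathcal A(\kappa\psi)\ge-C(1+b_0^2)\qquad(x>\xi).$$

**Step 4: the contradiction.** Let $F(t)=\int_\Omega u\kappa\psi\,dx\ge0$. Between jumps, integration by parts on $(\xi,1)$ gives
$$\dot F=D_u\lambda\,u(t,\xi)+\int_\xi^1u\,\mathcal A(\kappa\psi)\ \ge\ D_u\lambda h\,\mathbf 1_{\{\xi=0\}}-C\int_\Omega u(1+b_0^2).$$
At a jump, $\xi$ can only decrease. At $t=\sigma$, the value of $\lambda$ increases, because $1+\nu<4/3$. So $F$ can only jump upward.

By (13) and $\|u\|_{L^2(Q)}\le N$, the integral of $u(1+b_0^2)$ over $Q$ is bounded. Thus
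$$\int_\Omega u(t)\,dx\ge F(t)\ge c\Lambda H\sigma-C\qquad(\sigma\le t\le T).$$
By (11), the right side tends to infinity. This contradicts $\|u\|_{L^2(Q)}\le N$. □

## 3. Results

### 3.1. Theoretical results

Suppose that (1) has a strong solution. By Lemma 1, there are other strong solutions with the same $u_0,v_0,g_v$ and different boundary values for $u$. By Theorem 2, every such solution is a limit of networks with $\mathrm{Loss}_0\to0$. The same holds if the boundary term is given any fixed weight or is replaced by an $L^p$ norm with $p<\infty$.

On an interval and for nonnegative data, Theorems 3 and 4 show that vanishing $\mathrm{Loss}_s$ forces vanishing $L^2$ error exactly when $s\ge s_*$. In particular, the $H^1$ boundary penalty of [4] is sufficient, with no bound assumed on the network.

The value of $s_*$ reflects a simple balance. A boundary oscillation of $v$ with period $\ell^2$ and amplitude of order one can last for a time $\sigma\approx\ell^{4s}$ at unit cost in $H^s$. During that time, the boundary density can be raised by $\sigma^{s-1/2}$ at the same cost. The wave carries cells inward at speed $1/\ell$, so the injected mass is about
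$$\sigma^{s+1/2}/\ell\approx\ell^{\,2s(1+2s)-1}.$$
The exponent changes sign at $s_*$.

### 3.2. The inverse problem

Let $(u^*,v^*)$ be a strong solution with sensitivity $\chi^*\ne0$. For $\chi$ near $\chi^*$, let $(u_\chi,v_\chi)$ be the solution given by Lemma 1. Given observation points $(t_i,x_i)\in Q$, $1\le i\le n$, the network and $\chi$ are trained on
$$\mathcal J_s(\chi,u,v)=\mathrm{Loss}_s(u,v)+\sum_{i=1}^n|u(t_i,x_i)-u^*(t_i,x_i)|^2,$$
where the residual $R_1$ uses the trial value $\chi$.

**Corollary 5.** *(a) Let $d\ge1$ and $n\ge1$. For almost every choice of the $n$ points, there is an open interval around $\chi^*$ on which the infimum of $\mathcal J_0(\chi,\cdot,\cdot)$ over networks is identically zero.*

*(b) Let $d=1$ and $s\ge s_*$. Suppose that $\partial_\chi u_\chi(t_i,x_i)\neq0$ at $\chi=\chi^*$ for some $i$. Then there are $\varepsilon_1,C>0$ such that*
$$|\chi-\chi^*|\le C\,\mathcal J_s(\chi,u,v)^{1/2}$$
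*for all $\chi$ and networks $u,v$ with $|\chi-\chi^*|\le\varepsilon_1$ and $\mathcal J_s(\chi,u,v)\le\varepsilon_1^2$.*

*Proof.* (a) For each rational $q\in(0,T)$, choose a smooth $h_q(t)$ that vanishes for $t\le q$ and is positive for $t>q$. Let $(w_q,z_q)$ solve the system linearized at $(u^*,v^*)$, with boundary values $(h_q,0)$ and zero initial values. Then $w_q=0$ for $t\le q$, and $w_q(t,\cdot)\not\equiv0$ for $t>q$.

The functions $(v^*,z_q,u^*,w_q)$ are smooth in $Q$. They solve a parabolic system with polynomial nonlinearity and triangular principal part. Smooth solutions of analytic Petrovskii-parabolic systems are analytic in the space variables in the interior [20]. Hence $w_q\ne0$ almost everywhere in $(q,T)\times\Omega$.

Almost every configuration avoids these countably many null sets and has distinct times, say $t_1<\dots<t_n$. Put $t_0=0$ and choose rationals $q_j\in(t_{j-1},t_j)$. The matrix $\big(w_{q_j}(t_i,x_i)\big)$ is triangular with nonzero diagonal.

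By Lemma 1 and the implicit function theorem, for every $\chi$ near $\chi^*$ there are numbers $a_j$ such that the solution $(U,V)$ with sensitivity $\chi$ and boundary data $(g_u+\sum a_jh_{q_j},\,g_v)$ matches all $n$ observations. Theorem 2, applied to $(U,V)$, gives networks with $\mathcal J_0\to0$.

(b) Put $\varepsilon^2=\mathcal J_s(\chi,u,v)$, $w=u-u_\chi$ and $z=v-v_\chi$. Theorem 3 applies to $(u_\chi,v_\chi)$ with uniform constants, so $\|w\|_2+\|z\|_2\lesssim\varepsilon$. Interior estimates for (5) show first that $z_x$ is $O(\varepsilon)$ in $L^6_{\rm loc}(Q)$, and then that $|w(t_i,x_i)|\lesssim\varepsilon$. Therefore $|u_\chi(t_i,x_i)-u^*(t_i,x_i)|\lesssim\varepsilon$. By hypothesis, the left side is at least $c|\chi-\chi^*|$ near $\chi^*$. □

## 4. Conclusion

For the Keller-Segel system with Dirichlet data, an arbitrarily small mean-square loss does not certify the solution. With finitely many generic observations of the density, it does not certify the sensitivity either. This confirms the assertion in [4] that the boundary term must control more than the mean square of the function values. On an interval, for nonnegative data with a strong solution, the necessary and sufficient amount is $(\sqrt5-1)/4$ of a time derivative.

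These results concern the loss with exact integrals and networks of unrestricted size. They do not say whether a particular optimizer will find the oscillating networks constructed here. The sharp exponent is proved only in one dimension, and the statements about $\chi$ are local.
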